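# ℓ₁-Regularization with Persistent Regressors: A Filtering Criterion and the Sharp Sub-Gaussian Rate

Claude

*Autonomous unpublished manuscript*

**JEL:** C22, C55.

**Keywords:** LASSO, adaLASSO, long memory, unit roots, cointegration, signal extraction, GARCH.

**Abstract:** We determine how the memory of the regressors limits the LASSO in a time-series regression with $T$ observations, $n$ candidate variables, at most $s$ relevant ones and martingale difference errors. We assume that every linear combination of the regressors has an unpredictable component, but require neither stationarity nor mixing. Memory is described by a matrix $\Gamma$ that bounds the moments of each regressor's path. The loss is the squared coefficient error plus the in-sample prediction error. Under finitely many moments, we bound the loss by the error of the best real-time filter that extracts a signal with covariance proportional to $\Gamma$ from white noise, provided this error is small. Under sub-Gaussian tails, one-step unpredictability and $T^2\le n\le e^{T/s}$, the LASSO is uniformly consistent for some penalty if and only if the filtering error at signal-to-noise ratio $s\log n/T$ tends to zero. For every such $\Gamma$ we find its worst-case rate up to constants. For regressors integrated of order at most $d>1/2$, with any cointegration structure, that rate is $(s\log n/T)^{1/(2d)}$. Under a beta-min condition and with a large enough weight exponent, the adaptive LASSO is sign consistent and has the oracle property.

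## 1. Introduction

We consider sparse linear time-series regressions with more candidate variables than observations, and ask how persistent the regressors may be before $\ell_1$-penalized least squares breaks down. Medeiros and Mendes (2015, Remark 1) single out the effect of the regressors' tails and memory as a poorly understood part of the theory. In their sufficient conditions (Table 6 and Appendix A.3), the admissible number of candidates falls as memory lengthens. It is only polynomial in $T$ once dependence decays polynomially. Which restriction on memory is necessary is left open.

We show that the answer is a classical quantity from signal extraction. Let $\Gamma$ bound the second moments of each regressor's path, and suppose that a signal with covariance $\kappa\Gamma$ is observed in unit white noise. Write $\rho(\kappa)$ for the average mean squared error of the best linear filter that uses only present and past observations. All our results assume martingale difference errors and that no linear combination of the regressors is nearly predictable $q$ periods ahead. For bounded $q$ they are as follows.

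1. If the regressors have $2m$ moments and the errors have $2m/(m-1)$, the loss of a suitably tuned LASSO is at most of order $\rho(\kappa)$, where $\kappa=sn^{1/m}\log(n\vee T)/T$, provided $\rho(\kappa)\to0$ (Theorem 1). For long memory, and for real or seasonal unit roots of any fixed order, this only requires $\kappa\to0$. Such memory does not reduce the number of candidates that the bound admits.
2. Under sub-Gaussian tails, $q=1$ and $T^2\le n\le e^{T/s}$, the condition $\rho(s\log n/T)\to0$ is necessary and sufficient for uniform consistency. When it holds, we find the worst-case rate, up to constants, for every $\Gamma$ (Theorems 2 and 3). The lower bound holds for all penalties at once, so no tuning rule avoids it. These are the central results of the paper.
3. Under the conditions of either upper bound and a beta-min condition, the adaptive LASSO (adaLASSO) of Zou (2006), with LASSO initial weights and a large enough exponent, is sign consistent and has the oracle property (Theorem 4).

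Most existing theory assumes weak dependence. Basu and Michailidis (2015) use bounded spectral densities, Kock and Callot (2015) stable Gaussian autoregressions, Wong et al. (2020) mixing, and Adamek et al. (2023) near-epoch dependence. For $n>T$, Wijler (2022) and Mei and Shi (2024) treat unit-root regressors. When these are not cointegrated, they obtain rates faster than our worst-case ones. Relevant cointegrated regressors are the difficult case. Chen et al. (2026) show that the standardized LASSO shrinks their coefficients to zero, and turn to folded concave penalties. Huang et al. (2025) obtain consistent greedy selection with general unit roots in the dependent variable, but leave open the case of many integrated and possibly cointegrated predictors. To our knowledge, no earlier result gives a necessary and sufficient condition, or the rate, for a general memory profile.

The usual analysis (Bickel et al. 2009) sets the penalty above the largest score, which is of order at least $T$ with unit roots. We use penalties of smaller order and apply the martingale bound to filtered regressors that appear only in the proof.

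Several ideas are borrowed. For fixed designs, van de Geer and Lederer (2013) and Dalalyan et al. (2017) show that correlation permits smaller penalties. The projection argument of the latter does not preserve the martingale structure needed here. Reducing persistence by a one-sided filter is the idea behind IVX (Kostakis et al. 2015). Our restricted eigenvalue bound combines the block small-ball method of Simchowitz et al. (2018) with the transfer argument of Oliveira (2016) and Lecué and Mendelson (2017). The lower bound uses a splitting of triangular matrices due to Pisier (1992), for which we give a short proof. Its use of feedback was suggested by the inconsistency of least squares under common explosive roots (Phillips and Magdalinos 2013).

Three limitations should be noted. First, we study the LASSO on regressors that are not divided by their sample standard deviations. Second, the lower bound concerns the LASSO rather than all estimators, and its loss includes the prediction error. We do not claim sharpness for the coefficient error alone, for the beta-min condition or for Theorem 1. Third, our unpredictability assumption is not implied by the assumptions of Medeiros and Mendes (2015).

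Section 2 gives the notation and assumptions. Section 3 treats finite moments and Section 4 the sub-Gaussian case. Sections 5 and 6 discuss the adaLASSO and the choice of penalty, Section 7 gives an example, and Section 8 concludes. Proofs are in the appendices.

## 2. Definitions, Notation and Assumptions

The model is
$$y_t=\theta_0'x_t+u_t,\qquad t=1,\dots,T, \tag{1}$$
where $T\ge3$ and $x_t\in\mathbb R^n$ may contain lags of $y_t$. In matrix form, $Y=X\theta_0+u$, and $X_i$ is the $i$th column of $X$. Let $\bar n=n\vee T$.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_p$ for the $\ell_p$ norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the sum of singular values. Triangular matrices may have a non-zero diagonal unless they are called strictly triangular. The letters $c$ and $C$ denote positive constants that may change from line to line.

The LASSO $\hat\theta_\lambda$ is any minimizer of
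$$\|Y-X\theta\|^2+\lambda\|\theta\|_1. \tag{2}$$
Its loss is $\|\hat\theta_\lambda-\theta_0\|_X^2$, where $\|v\|_X^2=\|v\|^2+\|Xv\|^2/T$.

**Assumption (DGP).** *There is a filtration $\{\mathcal F_t\}_{t\ge0}$ such that $x_t$ is $\mathcal F_t$-measurable, $u_t$ is $\mathcal F_{t+1}$-measurable and $\mathbb E(u_t|\mathcal F_t)=0$. The support $S$ of $\theta_0$ has at most $s\ge1$ elements.*

**Assumption (DESIGN).** *There are an integer $1\le q\le T$ and a constant $\gamma\in(0,1)$ with the following property. For every block $\mathcal T=\{t+1,\dots,t+q\}\subseteq\{1,\dots,T\}$, every unit vector $v\in\mathbb R^n$ and every $\mathcal F_t$-measurable $a\in\mathbb R^q$,*
$$\Pr\left(\|(Xv)_{\mathcal T}-a\|^2\ge\gamma q\,\middle|\,\mathcal F_t\right)\ge\gamma .$$

**Assumption (MEMORY).** *For some $m>1$, $\sigma>0$ and deterministic $T\times T$ matrix $\Gamma\succeq I$:*

1. *$\|u_t\|_{L^{2m/(m-1)}}\le\sigma$ for all $t$.*
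2. *$\|a'X_i\|_{L^{2m}}^2\le a'\Gamma a$ for all $a\in\mathbb R^T$ and all $i$.*

In asymptotic statements $\gamma$, $m$ and $\sigma$ are fixed, while $n,s,q,\Gamma$ and $\theta_0$ may vary with $T$.

**Remark 1.** DESIGN restricts only the innovations of the regressors. One can typically take $q=1$ when each series enters once, and $q=2p$ when it enters with $p$ lags. MEMORY is imposed on one regressor at a time, so it does not restrict cointegration. We call $\Gamma$ an *envelope*. One exists whenever the regressors have $2m$ moments, and any larger matrix is again an envelope.

**Definition (Filtering error).** *For $\kappa>0$,*
$$\rho(\kappa)=\frac1T\min_{G\text{ lower triangular}}\left\{\|I-G\|_F^2+\kappa\operatorname{tr}(G\Gamma G')\right\}. \tag{3}$$
*The smoothing error $\rho_0(\kappa)$ is the same minimum taken over all $T\times T$ matrices.*

The expression in braces is the mean squared error of estimating a signal with covariance $\kappa\Gamma$ by applying $I-G$ to the signal plus unit white noise. Direct minimization gives $\rho_0=T^{-1}\operatorname{tr}\{\kappa\Gamma(I+\kappa\Gamma)^{-1}\}$. Since $\Gamma\succeq I$,
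$$\frac{\kappa}{1+\kappa}\le\rho_0(\kappa)\le\rho(\kappa)\le1. \tag{4}$$
The next lemma is the finite-sample form of Wiener's classical solution of (3).

**Lemma 1.** *Let $\Gamma$ be any positive semidefinite matrix, let $I+\kappa\Gamma=HH'$ be the Cholesky factorization, and let $D$ be the diagonal part of $H$. The minimum in (3) is attained at $G=D^{-1}H^{-1}$, and*
$$T\rho(\kappa)=\sum_{t=1}^T(1-H_{tt}^{-2})\le\log\det(I+\kappa\Gamma)\le\kappa\operatorname{tr}\Gamma .$$
*Moreover, $\|G\|\le1$ and $\kappa\|G\Gamma G'\|\le1$.*

## 3. Main Results under Finite Moments

**Theorem 1.** *Assume DGP, DESIGN and MEMORY. Let $\kappa=sn^{1/m}\log\bar n/T$ and $\varrho=\rho(\kappa)$. There is a constant $C$, depending only on $\gamma$ and $m$, such that for every $\delta>0$, with probability at least $1-C(q+\sigma^2/\delta^2)\varrho$,*
$$\|\hat\theta_\lambda-\theta_0\|_X^2\le C\,\frac{s\lambda^2}{T^2}\qquad\text{for all }\lambda\ge\frac{T\delta}{\sqrt s}. \tag{5}$$
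*The same holds with $\varrho=c_x\kappa$ if MEMORY(2) is replaced by $\max_{i,t}\|x_{it}\|_{L^{2m}}^2\le c_x$, where $c_x\ge1$.*

If $q\varrho\to0$, taking $\delta^2$ to be a large multiple of $\varrho$ gives a loss of order $\varrho$ with probability as close to one as desired. By the last statement, regressors with bounded moments that satisfy DESIGN need no memory condition.

To evaluate $\rho$, let $\varphi(z)=\sum_{k\ge0}\varphi_kz^k$ have real, absolutely summable coefficients and $\varphi_0=1$. Let $\Phi$ be the lower triangular Toeplitz matrix that applies $\varphi(L)$ to a series equal to zero before date 1. Define
$$\Gamma_\varphi=c_\varphi(\Phi'\Phi)^{-1},\qquad c_\varphi\ge\Big(\sum_k|\varphi_k|\Big)^2 .$$
Then $\Gamma_\varphi\succeq I$. It is an envelope exactly when $c_\varphi I$ is an envelope for the filtered series $\varphi(L)x_{it}$.

**Proposition 1.** *Let $\Gamma=\Gamma_\varphi$, with $\varphi$ and $c_\varphi$ fixed, and let $1/T\le\kappa\le1$.*

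*(a) We have*
$$\rho(\kappa)\le\frac1T\log\det(I+\kappa\Gamma)\le\frac1{2\pi}\int_{-\pi}^{\pi}\log\left(|\varphi(e^{i\omega})|^2+c_\varphi\kappa\right)d\omega .$$
*The right-hand side tends to zero with $\kappa$ under the Szegő (minimum phase) condition*
$$\int_{-\pi}^{\pi}\log|\varphi(e^{i\omega})|\,d\omega=0. \tag{6}$$

*(b) If $\varphi$ has a zero in the open unit disc, then $\rho(\kappa)\ge c>0$ for all large $T$.*

*(c) If $\varphi(z)=(1-z)^d$, then $\rho\asymp\rho_0\asymp\kappa$ for $0\le d<1/2$, and $\rho\asymp\rho_0\asymp\kappa^{1/(2d)}$ for $d>1/2$.*

By Jensen's formula, (6) holds for finite products of factors $(1-\alpha z)^d$ with $|\alpha|\le1$ and $d>0$. This covers fractional integration and real, seasonal or cyclical unit roots of any multiplicity.

**Corollary 1.** *Assume DGP, DESIGN with bounded $q$, and MEMORY with $\Gamma=\Gamma_\varphi$, where $\varphi$ and $c_\varphi$ are fixed and (6) holds. If $sn^{1/m}\log\bar n=o(T)$, the loss tends to zero in probability for a suitable sequence of penalties.*

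The estimator does not use $\varphi$. For bounded $s$, the corollary admits $n=o\{(T/\log T)^m\}$ candidates for every such $\varphi$.

## 4. Exponentially Many Covariates and the Sharp Rate

We now strengthen the tail conditions and obtain matching upper and lower bounds.

**Assumption (MEMORY′).** *For some $\sigma>0$ and deterministic $\Gamma\succeq I$, and for all $\alpha\in\mathbb R$, $a\in\mathbb R^T$, $t$ and $i$,*
$$\mathbb E(e^{\alpha u_t}|\mathcal F_t)\le e^{\alpha^2\sigma^2/2},\qquad \mathbb E\,e^{a'X_i}\le e^{a'\Gamma a/2}.$$

In this section $\kappa=s\log\bar n/T$, and $\rho$ and $\rho_0$ are evaluated at this $\kappa$. Let $\Gamma=BB'$ be the Cholesky factorization and define
$$R=\frac1T\min\left\{\|A\|_F^2+\kappa\|J\|_F^2+\kappa\|K\|_F^2+\frac sT\|K\|_*^2\right\}, \tag{7}$$
where the minimum is over all decompositions $B=AB+J+K$ with $J$ lower triangular.

The three matrices correspond to three sources of error. The matrix $A$ measures the noise that persistent regressors absorb in sample, $J$ produces a martingale score, and $K$ produces a bias when past errors feed back into the regressors.

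**Proposition 2.** *If $\kappa\le1$, then*
$$\rho_0/2\le R\le\rho\le2R+5\sqrt{R/s}.$$
*In particular, $R\to0$ if and only if $\rho\to0$, and $R\asymp\rho$ if $s\rho\ge1$ or if $\rho_0\asymp\rho$.*

In general $\rho_0$, $R$ and $\rho$ can have three different orders; see Appendix A.2.

**Theorem 2 (Upper bound).** *Assume DGP, DESIGN and MEMORY′. There is a constant $C$, depending only on $\gamma$, such that for every $\delta>0$ the bound (5) holds with probability at least $1-C(q\rho+\sigma\sqrt R/\delta)$.*

Let $\mathcal P(\Gamma,n,s)$ be the class of processes that satisfy DGP, DESIGN with $q=1$ and $\gamma=1/16$, and MEMORY′ with $\sigma=1$.

**Theorem 3 (Lower bound).** *For every $\epsilon\in(0,1)$ there are $c>0$ and $T_0$, depending only on $\epsilon$, with the following property. If $T\ge T_0$, $T^2\le n\le e^{T/s}$ and $\Gamma\succeq I$, then $\mathcal P(\Gamma,n,s)$ contains a Gaussian process for which*
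$$\Pr\left(\|\hat\theta_\lambda-\theta_0\|_X^2\ge cR\ \text{ for every }\lambda\ge0\text{ and every minimizer }\hat\theta_\lambda\right)\ge1-\epsilon .$$

**Corollary 2.** *Let $T^2\le n\le e^{T/s}$. There is a penalty, deterministic or data dependent, for which the loss tends to zero in probability uniformly over $\mathcal P(\Gamma,n,s)$ if and only if*
$$\rho\left(\frac{s\log n}{T}\right)\to0 .$$
*In that case the best worst-case rate is $R$. For $\Gamma=\Gamma_\varphi$, with $\varphi$ and $c_\varphi$ fixed:*

*(a) Under (6), uniform consistency is possible if and only if $s\log n=o(T)$.*

*(b) If $\varphi$ has a zero in the open unit disc, uniform consistency is impossible.*

*(c) If $\varphi(z)=(1-z)^d$ and $s\log n=o(T)$, the rate is $s\log n/T$ for $0\le d<1/2$ and $(s\log n/T)^{1/(2d)}$ for $d>1/2$.*

For $d=1$, bounded $s$ and polynomial $n$, the rate is attained by a penalty of order $T^{3/4}(\log T)^{1/4}$. This is of smaller order than the score of a single unit-root regressor.

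## 5. Initial Weights and the Oracle Property

Given a first-step estimate $\hat\theta$, the adaLASSO $\hat\theta^A$ minimizes
$$\|Y-X\theta\|^2+h^\tau\sum_{i=1}^n|\hat\theta_i|^{-\tau}|\theta_i| ,$$
where coordinates with $\hat\theta_i=0$ are held at zero. We write the second-step penalty as $h^\tau$ for convenience. Let $X(1)$ contain the columns in $S$, let $\hat\theta_{ols}(1)$ be the least squares estimator that uses only these columns, and let $\theta_{\min}=\min_{i\in S}|\theta_{0,i}|$.

**Theorem 4.** *Suppose that the assumptions of Theorem 1 hold with $q\varrho\to0$ and $\varrho/\delta^2\to0$, or that those of Theorem 2 hold with $q\rho\to0$ and $R/\delta^2\to0$. Let $\hat\theta$ be the LASSO with $\lambda=T\delta/\sqrt s$. Suppose that, for some sequence $g\ge2$,*
$$g\delta/h\to0,\qquad 2gh\le\theta_{\min},\qquad g^\tau\ge T\big(1+\max_i\|X_i\|\big).$$
*Then $\Pr[\operatorname{sign}(\hat\theta^A)=\operatorname{sign}(\theta_0)]\to1$, and*
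$$\big\|X(1)[\hat\theta^A(1)-\hat\theta_{ols}(1)]\big\|+\sqrt T\,\big\|\hat\theta^A(1)-\hat\theta_{ols}(1)\big\|=o_p(1).$$

Suitable $g,h,\tau$ exist whenever $\delta=o(\theta_{\min})$, and $\tau$ may depend on the data. A fixed $\tau$ suffices if $\theta_{\min}/\delta$ grows like a power of $T$ and the regressors grow at most polynomially. With such an exponent the second step behaves like thresholding and refitting, a connection studied by van de Geer et al. (2011).

The first term in the last display uses the sample Gram matrix as normalization. The equivalence with the oracle therefore also holds in directions where the oracle converges faster than $\sqrt T$.

## 6. Selection of the Penalty

Because (5) holds for all large $\lambda$ at once, the method of Lepski (1991) removes the need to know $\Gamma$. It does require the sparsity bound $s$ and a constant $C_0$ such that $C_0^2$ is at least the constant in (5).

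For $j=0,\dots,\lceil\log_2T\rceil$, let $\hat\theta^{(j)}$ be the LASSO with $\lambda=2^{-j}T/\sqrt s$. Let $\hat\jmath$ be the largest $j$ such that $\|\hat\theta^{(j)}-\hat\theta^{(i)}\|_X\le2C_02^{-i}$ for all $i\le j$.

**Proposition 3.** *If (5) holds for some $\delta\in[1/T,1]$, then $\|\hat\theta^{(\hat\jmath)}-\theta_0\|_X\le6C_0\delta$.*

## 7. Example: Autoregressions with Unit Roots and GARCH Errors

Let $z_t\in\mathbb R^k$ equal zero for $t\le0$ and satisfy
$$\mathcal A(L)z_t=\varepsilon_t\quad(t\ge1),\qquad \mathcal A(L)=I-\sum_{j\ge1}\mathcal A_jL^j .$$
Suppose that the first equation has at most $s$ non-zero coefficients, all on lags $1,\dots,p$, where $2p\le T$. This equation is model (1) with $y_t=z_{1t}$, $x_t=(z_{t-1}',\dots,z_{t-p}')'$, $n=kp$ and $\mathcal F_t=\sigma(\varepsilon_j:j<t)$.

**Assumption (EXAMPLE).** *For some $c_0\ge1$, $m\ge2$ and $\varphi$ as in Section 3:*

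1. *$1+\sum_j\|\mathcal A_j\|\le c_0$. The power series $\varphi(z)\mathcal A(z)^{-1}$ converges on $|z|<1$, and its rows have norm at most $c_0$ there.*
2. *$\varepsilon_t=\Sigma_t^{1/2}\eta_t$, where $\Sigma_t\succeq I/c_0$ is a function of $(\varepsilon_j\varepsilon_j':j<t)$. The $\eta_t$ are i.i.d. and symmetric, with identity covariance.*
3. *$\mathbb E(b'\eta_t)^4\le c_0$ and $\|b'\varepsilon_t\|_{L^{2m}}\le c_0$ for all unit vectors $b$.*

**Proposition 4.** *Under EXAMPLE, Assumption DGP holds, DESIGN holds with $q=2p$ and $\gamma$ depending only on $c_0$, and MEMORY holds with $\Gamma=\Gamma_\varphi$ and $c_\varphi$ depending only on $c_0$, $m$ and $\varphi$.*

For a cointegrated system whose first differences have uniformly summable moving average coefficients, take $\varphi(z)=1-z$, whatever the cointegration rank. Theorems 1 and 4 then apply when $p^2sn^{1/m}\log\bar n=o(T)$, and $\varrho\asymp(sn^{1/m}\log\bar n/T)^{1/2}$.

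## 8. Conclusion

When the regressors have non-degenerate innovations, their memory affects the LASSO through a signal extraction problem. In the sub-Gaussian setting of Corollary 2, the real-time filtering error decides whether the estimator is uniformly consistent, and (7) gives its rate. Unit roots slow convergence but leave the admissible number of candidates unchanged, while a fixed explosive root rules out uniform consistency. We have not determined the sharp rate for the coefficient error alone, or the sharp dimension under finitely many moments.

## Appendix A. Verifying the Assumptions

### A.1. Proof of Proposition 1

Put $\kappa'=c_\varphi\kappa$. The Cholesky pivots satisfy
$$H_{tt}^2=\min\{b'(I+\kappa\Gamma)b:\ b_t=1,\ b_j=0\text{ for }j>t\}. \tag{8}$$
Substitute $b=\Phi'a$ and $\alpha(z)=\sum_{k<t}a_{t-k}z^k$. This gives
$$H_{tt}^2=\min_{\alpha(0)=1}\sum_{k=0}^{t-1}\left\{(\alpha\varphi)_k^2+\kappa'\alpha_k^2\right\}, \tag{9}$$
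where subscripts denote power series coefficients. The minimum may be taken over all real polynomials, since only the first $t$ coefficients matter.

(a) Szegő's theorem (Grenander and Szegő 1958) states that, for a positive continuous even function $f$,
$$\inf_{\alpha(0)=1}\frac1{2\pi}\int_{-\pi}^\pi|\alpha(e^{i\omega})|^2f(\omega)\,d\omega=\exp\left\{\frac1{2\pi}\int_{-\pi}^\pi\log f(\omega)\,d\omega\right\}.$$
Extend the sum in (9) to all $k$, use Parseval's identity and take $f=|\varphi|^2+\kappa'$. This bounds each $\log H_{tt}^2$ by the integral in (a). Lemma 1 gives the inequalities, and monotone convergence gives the limit.

(b) Let $\varphi(z_0)=0$ with $|z_0|<1$. Let $\alpha$ be the minimizer in (9) of degree less than $t$, and let $\beta=\alpha\varphi$. If $H_{tt}^2\le2$, then $\sum_k\alpha_k^2\le2T$, so $\sum_k\beta_k^2\le CT$. Since $\beta_0=1$ and $\beta(z_0)=0$, the Cauchy–Schwarz inequality gives
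$$\sqrt{1-|z_0|^2}\le\sqrt{H_{tt}^2-1}+C\sqrt T|z_0|^t .$$
Hence $H_{tt}^2\ge1+(1-|z_0|^2)/2$ for all $t\ge T/2$ when $T$ is large. Now apply Lemma 1.

(c) By (a) and (6), $\rho\le(2\pi)^{-1}\int\log(1+\kappa'|2\sin(\omega/2)|^{-2d})\,d\omega$. For $d<1/2$ this is $O(\kappa)$, because $|\omega|^{-2d}$ is integrable. For $d>1/2$ it is $O(\kappa^{1/(2d)})$, because $\int_0^\infty\log(1+x^{-2d})\,dx<\infty$. The lower bound for $d<1/2$ is (4).

For $d>1/2$, let $f_k$ be the unit Fourier vector with frequency $\omega_k=2\pi k/T$, $0\le k<T$. By Parseval's identity, $\|\Phi f_k\|^2$ is at most the Fejér mean of $|\varphi|^2$ at $\omega_k$. The Fejér kernel is at most $\pi^2/(T\omega^2)$ on $[-\pi,\pi]$, so $\|\Phi f_k\|^2\le C(\omega_k^{2d}+1/T)$. Jensen's inequality now gives
$$T\rho_0=\operatorname{tr}\{\kappa'(\Phi'\Phi+\kappa'I)^{-1}\}\ge\sum_k\frac{\kappa'}{\|\Phi f_k\|^2+\kappa'} .$$
At least $T\kappa^{1/(2d)}/(2\pi)$ frequencies satisfy $\omega_k\le\kappa^{1/(2d)}$, and each contributes at least $c$. ∎

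### A.2. The three quantities can differ

Let $s=1$, $n=T^2$ and $k=\lceil T^{3/4}\rceil$. Take $\Gamma=I+ff'$, with $f_t=T^t$ for $t\le k$ and $f_t=0$ otherwise. Then $\rho_0\asymp\log T/T$.

Ratios of successive leading minors of $I+\kappa\Gamma$ give $H_{tt}^2\ge2$ for $t\le k$ when $T$ is large, and $H_{tt}^2=1+\kappa$ for $t>k$. Thus $\rho\asymp T^{-1/4}$.

In (7), let $A$ be the projection on $f$, let $J$ be the identity on the last $T-k$ dates and zero elsewhere, and let $K=B-AB-J$. Then $KK'$ is a projection of rank $k-1$, so $R\le CT^{-1/2}$. Proposition 2 gives $R\ge c\rho^2$. Hence $R\asymp T^{-1/2}$.

### A.3. Proof of Proposition 4

DGP is immediate. MEMORY(1) holds because $2m/(m-1)\le2m$.

By EXAMPLE(1) and Parseval's identity, $a'\Phi X_i=\sum_jb_j'\varepsilon_j$ for deterministic $b_j$ with $\sum_j\|b_j\|^2\le c_0^2\|a\|^2$. The Burkholder and Minkowski inequalities give $\|a'\Phi X_i\|_{L^{2m}}\le C\|a\|$, which is MEMORY(2).

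For DESIGN, fix a unit vector $v$ and a block $\mathcal T=\{t_0+1,\dots,t_0+2p\}$. For $t\in\mathcal T$, the variable $v'x_t$ is an $\mathcal F_{t_0}$-measurable term plus $\sum_{t_0\vee1\le j<t}b_{tj}'\varepsilon_j$, with deterministic $b_{tj}$.

Let $t$ be one of the last $p$ dates of the block. Up to terms dated before $t-p$, the vector $(\varepsilon_{t-1}',\dots,\varepsilon_{t-p}')'$ is an invertible block triangular transformation of $x_t$, with norm at most $c_0$. Hence $\sum_j\|b_{tj}\|^2\ge c_0^{-2}$, and so $\sum_{t,j}\|b_{tj}\|^2\ge p/c_0^2$.

Condition on $\mathcal F_{t_0}$. By the Paley–Zygmund inequality, each event $\{(b_{tj}'\varepsilon_j)^2\ge\|b_{tj}\|^2/(2c_0)\}$ has probability at least $1/(4c_0)$. The average of their indicators, with weights proportional to $\|b_{tj}\|^2$, is therefore at least $1/(8c_0)$ with probability at least $1/(8c_0)$. On that event
$$Q:=\sum_{t,j}(b_{tj}'\varepsilon_j)^2\ge\frac{p}{16c_0^4}.$$

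By EXAMPLE(2), multiplying the vectors $\varepsilon_j$, $j\ge t_0\vee1$, by independent random signs changes neither their conditional law nor $Q$. With respect to these signs, $Z=\|(Xv)_{\mathcal T}-a\|^2$ satisfies $\mathbb EZ\ge Q$ and $\mathbb EZ^2\le3(\mathbb EZ)^2$, as one sees by expanding the square. So $Z\ge Q/2$ with probability at least $1/12$. DESIGN follows with $\gamma=1/(96c_0^4)$. ∎

## Appendix B. Proofs

### B.1. Proofs of Lemma 1 and Proposition 2

The matrix $N=I-HD^{-1}$ is strictly lower triangular. For every $G$, expanding both sides gives
$$\|I-G\|_F^2+\kappa\operatorname{tr}(G\Gamma G')=\sum_t(1-H_{tt}^{-2})+\|GH-D^{-1}\|_F^2-2\operatorname{tr}(GN). \tag{10}$$
If $G$ is lower triangular, then $\operatorname{tr}(GN)=0$, which identifies the minimizer and the minimum. The two inequalities in Lemma 1 follow from $1-1/x\le\log x\le x-1$. By (8), $D\succeq I$, so the minimizer satisfies $G(I+\kappa\Gamma)G'=D^{-2}\preceq I$. This gives both norm bounds and proves Lemma 1.

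For Proposition 2, the choice $(A,J,K)=(I-G,GB,0)$ gives $R\le\rho$. Now let $(A,J,K)$ attain (7) and put $G=I-A=(J+K)B^{-1}$. The left-hand side of (10) is at most $2TR$, so $\rho_0\le2R$.

Since $JB^{-1}N$ is strictly lower triangular, $\operatorname{tr}(GN)=\operatorname{tr}(KB^{-1}N)$. Also
$$\|B^{-1}N\|\le\|B^{-1}\|+\|B^{-1}H\|\le1+\sqrt{1+\kappa}\le5/2 .$$
Thus (10) gives $T\rho\le2TR+5\|K\|_*\le2TR+5T\sqrt{R/s}$. If $s\rho\ge1$, this implies $\rho\le2R+5\sqrt{R\rho}$, so $R\ge c\rho$. ∎

### B.2. A deterministic bound

Let $c_1=\gamma^2/256$ and define the events
$$\mathcal E_1(\delta)=\Big\{|u'Xv|\le\sqrt T\delta\|Xv\|+\frac{T\delta}{4\sqrt s}\|v\|_1\ \text{ for all }v\Big\},$$
$$\mathcal E_2=\Big\{\|Xv\|^2\ge c_1T\|v\|^2\ \text{ whenever }\|v\|_1\le8\sqrt s\|v\|\Big\}.$$

**Lemma 2.** *On $\mathcal E_1(\delta)\cap\mathcal E_2$, the bound (5) holds with $C$ depending only on $\gamma$.*

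*Proof.* The event $\mathcal E_1(\delta)$ increases with $\delta$, so we may take $\delta=\sqrt s\lambda/T$. Let $v=\hat\theta_\lambda-\theta_0$. Comparing the values of (2) at $\hat\theta_\lambda$ and $\theta_0$ gives
$$\|Xv\|^2\le2u'Xv+2\lambda\|v_S\|_1-\lambda\|v\|_1 .$$
On $\mathcal E_1(\delta)$ we have $2u'Xv\le\|Xv\|^2/2+2T\delta^2+\lambda\|v\|_1/2$. Therefore
$$\|Xv\|^2+\lambda\|v\|_1\le4T\delta(\delta+\|v\|).$$
If $\|v\|\le\delta$, the loss is at most $9\delta^2$. Otherwise $\|v\|_1\le8\sqrt s\|v\|$, and $\mathcal E_2$ gives $c_1\|v\|^2\le\|Xv\|^2/T\le8\delta\|v\|$. Then $\|v\|\le8\delta/c_1$ and $\|Xv\|^2/T\le64\delta^2/c_1$. ∎

### B.3. Proof of Theorem 1

We may assume $\kappa\le1$, since otherwise $\varrho\ge1/2$ and the claim is empty for $C\ge2$. Then $\log\bar n/T\le\kappa\le2\varrho$.

Take $G$ from Lemma 1, or $G=I$ for the last statement of the theorem. Let $\tilde x_t'$ be row $t$ of $GX$. It is $\mathcal F_t$-measurable because $G$ is lower triangular. With $\nu_t=\max_i\|\tilde x_{it}\|_{L^{2m}}^2$, in both cases
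$$\|I-G\|_F^2+\kappa\sum_t\nu_t\le T\varrho,\qquad \big(\mathbb E\|\tilde x_t\|_{2m}^{2m}\big)^{1/m}\le n^{1/m}\nu_t . \tag{11}$$

Write
$$u'Xv=\{(I-G)'u\}'Xv+\Big(\sum_t\tilde x_tu_t\Big)'v .$$
The errors are uncorrelated, so $\mathbb E\|(I-G)'u\|^2\le\sigma^2\|I-G\|_F^2\le\sigma^2T\varrho$.

For $r\ge2$, the function $F=\|\cdot\|_r^2$ satisfies $F(a+b)\le F(a)+\nabla F(a)'b+(r-1)F(b)$ (Dümbgen et al. 2010). Apply this with $r=2m$ to the partial sums of $\tilde x_tu_t$. The linear terms have mean zero. By Hölder's inequality and (11),
$$\mathbb E\Big\|\sum_t\tilde x_tu_t\Big\|_\infty^2\le2m\sum_t\mathbb E\big(u_t^2\|\tilde x_t\|_{2m}^2\big)\le2m\sigma^2n^{1/m}\sum_t\nu_t\le\frac{2m\sigma^2T^2\varrho}{s}.$$
Markov's inequality gives $\Pr\{\mathcal E_1(\delta)^c\}\le(1+32m)\sigma^2\varrho/\delta^2$.

Finally, $V=\max_i\|GX_i\|^2/T\le T^{-1}\sum_t\|\tilde x_t\|_{2m}^2$, so (11) gives $(s\log\bar n/T)\,\mathbb EV\le\varrho$. Lemma 3 in Appendix C, with $b=2\varrho$, yields $\Pr(\mathcal E_2^c)\le Cq\varrho$. Lemma 2 completes the proof. ∎

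### B.4. Proof of Theorem 2

Again assume $\kappa\le1$. By (4) and Proposition 2,
$$\log\bar n/T\le\kappa\le4R\le4\rho .$$
Put $\xi_i=B^{-1}X_i$. Its $t$th entry is $\mathcal F_t$-measurable, and $\mathbb Ee^{a'\xi_i}\le e^{\|a\|^2/2}$ for all $a$.

*Step 1: the event $\mathcal E_2$.* Take $G$ from Lemma 1. Lemma 4 with $Q=B'G'GB$ gives
$$\kappa\,\mathbb E\max_i\|GX_i\|^2\le2T\rho+4\log n\le18T\rho .$$
Lemma 3 then gives $\Pr(\mathcal E_2^c)\le Cq\rho$.

*Step 2: normalizing the decomposition.* Let $(A_0,J_0,K_0)$ attain (7). Lemma 1, applied to $J_0J_0'$ in place of $\Gamma$, gives a lower triangular $G_0$ with
$$\|G_0\|\le1,\qquad\|I-G_0\|_F^2\le\kappa\|J_0\|_F^2,\qquad\kappa\|G_0J_0\|^2\le1 .$$
Set $A=I-G_0+G_0A_0$, $J=G_0J_0$ and $K=G_0K_0$. Then $B=AB+J+K$, the matrix $J$ is lower triangular, and
$$\|A\|_F^2\le2TR,\quad\kappa\|J\|_F^2+\kappa\|K\|_F^2\le TR,\quad\kappa\|J\|^2\le1,\quad\|K\|_*^2\le T^2R/s .$$
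Since $X_i=B\xi_i$,
$$u'Xv=(A'u)'Xv+\sum_iv_i\,(u'J\xi_i+u'K\xi_i).$$
Let $\beta=T\delta/(8\sqrt s)$. The event $\mathcal E_1(\delta)$ holds if $\|A'u\|^2\le T\delta^2$, $\max_i|u'J\xi_i|\le\beta$ and $\max_i|u'K\xi_i|\le\beta$. By Markov's inequality, the first condition fails with probability at most $2\sigma^2R/\delta^2$.

*Step 3: the martingale term.* For every real $\alpha$, successive conditioning gives
$$\mathbb E\exp\{\alpha u'J\xi_i-\alpha^2\sigma^2\|J\xi_i\|^2/2\}\le1 .$$
With $V_0=\beta^2/(4\sigma^2\log\bar n)$, Chernoff's bound yields
$$\Pr\big(|u'J\xi_i|>\beta,\ \|J\xi_i\|^2\le V_0\big)\le2\bar n^{-2}.$$
By Lemma 4, $\mathbb E\max_i\|J\xi_i\|^2\le18TR/\kappa$. Hence
$$\Pr\big(\max_i|u'J\xi_i|>\beta\big)\le\frac2{\bar n}+\frac{18TR}{\kappa V_0}\le C\rho+\frac{C\sigma^2R}{\delta^2}.$$

*Step 4: the feedback term.* Let $K=\sum_j\mu_ja_jb_j'$ be a singular value decomposition with decreasing $\mu_j$, and let $k=\lceil\log\bar n\rceil$. By the Cauchy–Schwarz inequality,
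$$|u'K\xi_i|\le\Big\{\sum_{j\le k}\mu_j^2(a_j'u)^2\sum_{j\le k}(b_j'\xi_i)^2\Big\}^{1/2}+\Big\{\sum_{j>k}\mu_j(a_j'u)^2\sum_{j>k}\mu_j(b_j'\xi_i)^2\Big\}^{1/2}.$$
For $j>k$ we have $\mu_j\le\|K\|_*/k$. By Lemma 4, the expected maxima over $i$ of the two sums involving $\xi_i$ are at most $6k$ and $6\|K\|_*$. Since $\mathbb E(a_j'u)^2\le\sigma^2$, a second use of the Cauchy–Schwarz inequality gives
$$\mathbb E\max_i|u'K\xi_i|\le\sqrt6\,\sigma\big(\sqrt k\|K\|_F+\|K\|_*\big)\le C\sigma T\sqrt{R/s}.$$
So $\max_i|u'K\xi_i|>\beta$ with probability at most $C\sigma\sqrt R/\delta$.

The claim is empty unless $\sigma\sqrt R\le\delta$, and in that case $\sigma^2R/\delta^2\le\sigma\sqrt R/\delta$. Add the failure probabilities and apply Lemma 2. ∎

### B.5. Proof of Theorem 3

Put $a=\sqrt{s/T}$, so that $\kappa=a^2\log n\le1$.

*Step 1: duality.* For a $T\times T$ matrix $M$, define
$$\mathcal N(M)=\inf\big\{\|A\|_F+\sqrt\kappa\|J\|_F+\sqrt\kappa\|K\|_F+a\|K\|_*\big\},$$
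where the infimum is over $M=AB+J+K$ with $J$ lower triangular. This is a seminorm, and $\mathcal N(B)\ge\sqrt{TR}$. By the Hahn–Banach theorem there is a matrix $W$ such that
$$\operatorname{tr}(BW)\ge\sqrt{TR},\qquad\operatorname{tr}(MW)\le\mathcal N(M)\ \text{ for all }M .$$
Taking $M=AB$, $M=J$ and $M=K$ in turn shows that:

- $\|BW\|_F\le1$;
- the upper triangular part $W^+$ of $W$, diagonal included, satisfies $\|W^+\|_F\le\sqrt\kappa$;
- $W=W_1+W_2$ with $\|W_1\|\le a$ and $\|W_2\|_F\le\sqrt\kappa$.

The last assertion holds because $a\|K\|_*+\sqrt\kappa\|K\|_F$ is the support function of the sum of these two balls.

*Step 2: extracting a causal part.* The matrix $W-W^+$ is strictly lower triangular. It equals $W_1+U_0$, where $U_0=W_2-W^+$ and $\|U_0\|_F\le2\sqrt\kappa$. Apply Lemma 1 with $U_0U_0'$ in place of $\Gamma$ and $a^{-2}$ in place of $\kappa$. It gives a lower triangular $G_1$ with
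$$\|G_1\|\le1,\qquad\|G_1U_0\|\le a,\qquad\|I-G_1\|_F\le2\sqrt\kappa/a .$$
Let $P=G_1(W-W^+)$ and $U=W-P=W^++(I-G_1)W_1+(I-G_1)U_0$. Then
$$W=P+U,\qquad P\text{ is strictly lower triangular},\qquad\|P\|\le2a,\qquad\|U\|_F\le7\sqrt\kappa .$$

*Step 3: the process.* Let $u,e_1,\dots,e_n$ be independent $N(0,I_T)$ vectors. Define
$$X_i=\begin{cases}e_i,&i\le s,\\ BPu/(4a)+e_i/2,&s<i\le2s,\\ Be_i,&i>2s.\end{cases}$$
Let $\theta_{0,i}=1$ for $i\le s$ and $\theta_{0,i}=0$ otherwise. Let $\mathcal F_t$ be generated by $u_1,\dots,u_{t-1}$ and the first $t$ entries of all the $e_i$.

DGP holds because $BP$ is strictly lower triangular. Each $X_i$ is centered Gaussian with covariance at most $\Gamma$, so MEMORY′ holds. Since $\Gamma\succeq I$, we have $B_{tt}\ge1$. Given $\mathcal F_{t-1}$ and $u_{t-1}$, the variable $v'x_t$ is therefore Gaussian with variance at least $1/4$ for every unit $v$. It is at distance at least $1/4$ from any given point with probability above $1/2$. Thus the process belongs to $\mathcal P(\Gamma,n,s)$.

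*Step 4: an event that does not depend on $\lambda$.* Let
$$g_1=\frac as\sum_{i\le s}e_i,\qquad g_2=\frac as\sum_{s<i\le2s}e_i .$$
Both vectors are $N(0,I/T)$ and independent of $u$. Put
$$\zeta=1+|u'BWu-\operatorname{tr}(BW)|+\|BWu\|+\frac{\|Uu\|}{\sqrt\kappa}+\sum_{j=1}^2\big(\|g_j\|+|g_j'u|\big).$$
Since $\operatorname{Var}(u'BWu)\le2\|BW\|_F^2\le2$, we have $\mathbb E\zeta\le15$. Also $2s\le2T\le n/2$ for $T\ge4$. By Markov's inequality and Lemma 5, for $T\ge T_0$ the following hold together with probability at least $1-\epsilon$:
$$\zeta\le30/\epsilon,\qquad\max_{i>2s}|e_i'b|\ge\tfrac14\sqrt{\log n}\,\|b\|\ \text{ for all }b\in\mathbb R^T. \tag{12}$$

*Step 5: the optimality conditions.* Assume (12), and fix any $\lambda\ge0$ and any minimizer $\hat\theta_\lambda$. If $\|\hat\theta_\lambda-\theta_0\|\ge1$, the loss is at least $1\ge R$. Otherwise the first $s$ estimated coefficients are positive.

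Put $w=X(\hat\theta_\lambda-\theta_0)$, $r=u-w$ and $\Delta=1+\|w\|$. Note that $|g_j'r|\le\zeta\Delta$. The Karush–Kuhn–Tucker conditions give $|X_i'r|\le\lambda/2$ for all $i$, and $X_i'r=\lambda/2$ for $i\le s$. We use them on the three groups of columns in turn.

Averaging over the first group gives
$$a\lambda=2g_1'r\le2\zeta\Delta .$$
Let $\bar X$ be the average of the second group. Then $BPu=4a\bar X-2g_2$, so
$$|(BPu)'r|\le2a\lambda+2\zeta\Delta\le6\zeta\Delta .$$
For the third group, (12) with $b=B'r$ gives $\|B'r\|\le2\lambda/\sqrt{\log n}$. Hence
$$|(BUu)'r|\le\|Uu\|\,\|B'r\|\le2a\lambda\zeta\le4\zeta^2\Delta .$$
Since $u=w+r$ and $W=P+U$,
$$\sqrt{TR}\le\operatorname{tr}(BW)\le\zeta+(BWu)'w+(BPu)'r+(BUu)'r\le11\zeta^2(1+\|w\|).$$
Finally, $TR\ge T\kappa/4\ge(\log T)/2$. After enlarging $T_0$, the last display gives $\|w\|^2\ge cTR$, with $c$ depending only on $\epsilon$. ∎

### B.6. Proofs of Corollaries 1 and 2

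For Corollary 1, Proposition 1(a) gives $\varrho\to0$. Apply Theorem 1 with $\delta^2=\sqrt\varrho$ and $\lambda=T\delta/\sqrt s$.

For Corollary 2, suppose first that $\rho\to0$. Theorem 2 with $\delta^2=\sqrt R$ gives uniform consistency. With $\delta^2$ a large multiple of $R$ it gives the rate $R$, which cannot be improved by Theorem 3. If $\rho\not\to0$, then $R$ is bounded away from zero along a subsequence by Proposition 2, and Theorem 3 rules out uniform consistency. Parts (a)–(c) follow from (4) and Propositions 1 and 2. ∎

### B.7. Proof of Theorem 4

By B.3 or B.4, the event $\mathcal E_1(\delta)\cap\mathcal E_2$ has probability tending to one. We work on it. Then $\|\hat\theta-\theta_0\|\le C\delta$ and $X(1)'X(1)\succeq c_1TI$. The assumptions also imply $\sqrt T\delta\to\infty$ and, for large $T$, $s\le T$.

Let $p_i=(h/|\hat\theta_i|)^\tau$. For large $T$ we have $|\hat\theta_i|\le h/g$ if $i\notin S$, and $|\hat\theta_i|\ge\theta_{\min}/2\ge gh$ if $i\in S$. Therefore
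$$p_i\ge T\big(1+\max_j\|X_j\|\big)\quad(i\notin S),\qquad p_i\le1/T\quad(i\in S).$$

Let $\tilde\theta$ minimize the adaLASSO criterion among vectors supported on $S$. Its first-order conditions give $\|X(1)'X(1)[\tilde\theta(1)-\hat\theta_{ols}(1)]\|\le\sqrt s/(2T)$. It follows that
$$\big\|X(1)[\tilde\theta(1)-\hat\theta_{ols}(1)]\big\|+\sqrt T\big\|\tilde\theta(1)-\hat\theta_{ols}(1)\big\|\le C/T. \tag{13}$$

The residual $r=Y-X\tilde\theta$ thus has norm at most $\|u\|+C/T=O_p(\sqrt T)$. With probability tending to one, $2|X_i'r|<p_i$ for every $i\notin S$, so $\tilde\theta$ minimizes the unrestricted criterion. All minimizers have the same residual, so the strict inequalities force them to vanish outside $S$. Since $X(1)$ has full rank, $\hat\theta^A=\tilde\theta$.

It remains to check the signs. Let $v$ be the error of $\hat\theta_{ols}(1)$, padded with zeros. On $\mathcal E_1(\delta)\cap\mathcal E_2$,
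$$\|Xv\|^2=u'Xv\le\sqrt T\delta\|Xv\|+T\delta\|v\|/4\le C\sqrt T\delta\|Xv\| ,$$
so $\|v\|\le C\delta$. Together with (13), this gives $\|\hat\theta^A-\theta_0\|\le C\delta=o(\theta_{\min})$. ∎

### B.8. Proof of Proposition 3

Let $j^*$ be the largest grid index with $2^{-j^*}\ge\delta$, so that $2^{-j^*}\le2\delta$. By (5), $\|\hat\theta^{(i)}-\theta_0\|_X\le C_02^{-i}$ for all $i\le j^*$. The triangle inequality gives $\hat\jmath\ge j^*$. Hence $\|\hat\theta^{(\hat\jmath)}-\theta_0\|_X\le3C_02^{-j^*}\le6C_0\delta$. ∎

## Appendix C. Auxiliary Lemmata

**Lemma 3.** *Assume DGP and DESIGN. Let $G$ be a deterministic lower triangular matrix with $\|G\|\le1$, and let $V=\max_i\|GX_i\|^2/T$. If*
$$Tb\ge\max\big\{\|I-G\|_F^2,\ \log\bar n,\ s\log\bar n\;\mathbb EV\big\},$$
*then $\Pr(\mathcal E_2^c)\le Cqb$, where $C$ depends only on $\gamma$.*

*Proof.* We may assume that $qb$ is below a small constant depending on $\gamma$.

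*One direction.* Form $\lfloor T/q\rfloor\ge T/(2q)$ consecutive blocks of $q$ dates. Call a block $\mathcal T$ good if the diagonal block $G_{\mathcal T\mathcal T}$ is within Frobenius distance $1/2$ of the identity. At most $4Tb\le T/(4q)$ blocks are not good, so at least $T/(4q)$ are good.

Fix a unit vector $v$. On a good block $\mathcal T=\{t+1,\dots,t+q\}$ we can write
$$(GXv)_{\mathcal T}=G_{\mathcal T\mathcal T}\{(Xv)_{\mathcal T}-a\}$$
for some $\mathcal F_t$-measurable $a$. The singular values of $G_{\mathcal T\mathcal T}$ are at least $1/2$. By DESIGN, $\|(GXv)_{\mathcal T}\|^2\ge\gamma q/4$ with conditional probability at least $\gamma$.

Let $Z$ count the good blocks on which this happens. Successive conditioning gives $\mathbb Ee^{-Z}\le\exp\{-(1-e^{-1})\gamma T/(4q)\}$. Hence $Z\ge\gamma T/(8q)$, and so
$$\|GXv\|^2\ge8c_1T, \tag{14}$$
except with probability at most $\exp\{-\gamma T/(32q)\}$.

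*Sparse directions.* Let $k=\lfloor\gamma T/(192q\log\bar n)\rfloor$. Then $2\le k\le T$. For each set of $k\wedge n$ coordinates, take a $(1/T)$-net of the corresponding unit sphere. This needs at most $(3nT)^k\le\bar n^{3k}$ points in total. So (14) holds at all of them, except with probability at most $\exp\{-\gamma T/(64q)\}\le Cqb$.

On this event we claim that
$$\|GXv\|^2/T\ge2c_1\|v\|^2-\frac{V\|v\|_1^2}{k-1}\qquad\text{for all }v. \tag{15}$$
This is trivial if $V\ge2c_1(k-1)$, so assume the contrary. A $k$-sparse unit vector $v$ and its net point $v^\circ$ satisfy
$$\|GX(v-v^\circ)\|\le\sqrt{TVk}/T\le\sqrt{2c_1T}.$$
By (14), the quadratic form $Q=X'G'GX/T-2c_1I$ is therefore non-negative on $k$-sparse vectors.

*All directions.* Given $v\ne0$, draw $k$ indices independently with probabilities $|v_i|/\|v\|_1$. For each draw $i$, form the vector with entry $\|v\|_1\operatorname{sign}(v_i)$ in position $i$ and zeros elsewhere. The average $\tilde v$ of these vectors is $k$-sparse. Taking expectations over the draws only,
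$$0\le\mathbb E\,\tilde v'Q\tilde v=\Big(1-\frac1k\Big)v'Qv+\frac{\|v\|_1}k\sum_i|v_i|Q_{ii}.$$
Since $Q_{ii}\le V$, this proves (15).

As $\|Xv\|\ge\|GXv\|$, the event $\mathcal E_2$ follows from (15) when $64sV\le c_1(k-1)$. By Markov's inequality, this last condition fails with probability at most $Cqb$. ∎

The next lemma uses the argument of Hsu et al. (2012).

**Lemma 4.** *Suppose that $\mathbb Ee^{a'\xi_i}\le e^{\|a\|^2/2}$ for all $a$ and $i=1,\dots,n$. For every deterministic positive semidefinite $Q$,*
$$\mathbb E\max_i\xi_i'Q\xi_i\le2\operatorname{tr}Q+4\|Q\|\log n .$$

*Proof.* By scaling, let $\|Q\|=1$. For an independent standard Gaussian vector $g$,
$$\mathbb Ee^{\xi_i'Q\xi_i/4}=\mathbb Ee^{g'Q^{1/2}\xi_i/\sqrt2}\le\mathbb Ee^{g'Qg/4}=\det(I-Q/2)^{-1/2}\le e^{\operatorname{tr}Q/2}.$$
Sum over $i$ and apply Jensen's inequality. ∎

The last lemma is a simple case of the result of Gluskin (1989) on Gaussian polytopes.

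**Lemma 5.** *Let $n\ge T^2$, and take between $n/2$ and $n$ independent $N(0,I_T)$ vectors $e_i$. With probability tending to one as $T\to\infty$, uniformly in $n$, we have $\max_i|e_i'b|\ge\frac14\sqrt{\log n}\,\|b\|$ for all $b$.*

*Proof.* For large $n$, a standard normal variable exceeds $\frac12\sqrt{\log n}$ in absolute value with probability at least $n^{-1/4}$. For a fixed unit vector $b$, it follows that
$$\Pr\big(\max_i|e_i'b|\le\tfrac12\sqrt{\log n}\big)\le\exp(-n^{3/4}/2).$$
The unit sphere has a $(1/n)$-net with at most $(3n)^T\le\exp(\sqrt n\log3n)$ points. Also $\max_i\|e_i\|\le n$, except with probability at most $T/n$. A union bound gives $\max_i|e_i'b|\ge\frac12\sqrt{\log n}-1$ for all unit $b$, with probability tending to one. This proves the claim. ∎
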